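# The price of last-iterate convergence in games with many players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast day-to-day play can approach equilibrium in a smooth monotone game with $K$ players and exact gradient feedback, when every player must be close to best-responding. Golowich, Pattathil and Daskalakis (2020) proved an $\Omega(1/\sqrt T)$ last-iterate lower bound for stationary linear algorithms. Anchored algorithms later bypassed it, with rate $O(\sqrt K/T)$. We show that in large games the $1/\sqrt T$ barrier holds for *all* algorithms, including randomized and centralized ones.

If the round of evaluation is known in advance, the optimal rate is $\Theta(\log K/T)$. If the guarantee must hold in every round, an uncoupled no-regret algorithm attains $O(\sqrt{\log K/T})$ in expectation, and any better exponent costs a polynomial factor in $K$. For the first-order gap function we determine this factor up to logarithms. Rate $T^{-a}$ costs $K^{(2a-1)/3}$ for randomized algorithms when $1/2<a<1$, and $K^{a^2/2}$ for deterministic algorithms when $0<a\le1$. We also show that a player's optimal linearized dynamic regret is $\tilde\Theta(\min\{\sqrt T,K^{1/3}\})$.

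## 1 Introduction

Consider $K$ players who repeatedly play a game that they do not know. In round $t$, player $k$ picks an action $z_k^{(t)}$ and then sees the gradient of its cost at the joint profile $z^{(t)}$. Regret bounds describe the time average of this process [CBL06]. *Last-iterate* bounds describe the profiles that are actually played.

Golowich, Pattathil and Daskalakis [GPD20] proved a last-iterate rate of $O(1/\sqrt T)$ for the optimistic gradient (OG) algorithm in smooth monotone games. They also gave evidence that last iterates are inherently slower than the $O(1/T)$ attainable by first-order methods: no stationary linear algorithm with finite memory (a *$p$-SCLI*) improves on $1/\sqrt T$. The restriction on the algorithm matters. Cai and Zheng [CZ23] added a time-varying anchor to OG and obtained $O(1/T)$, which suggests that last-iterate convergence costs nothing.

These rates contain a dependence on the number of players. They scale with the diameter of the joint action set, which is of order $\sqrt K$. An $\epsilon$-Nash equilibrium requires *each* player to be within $\epsilon$ of a best response, and for this criterion the bound of [CZ23] is $O(\sqrt K/T)$. Yet regularization computes an $\epsilon$-Nash equilibrium with a number of gradient evaluations that is only logarithmic in $K$. This leads to the following question:

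> *In a game with many players, is it inherently harder to play near equilibrium in every round than to compute an equilibrium?* $\quad(\star)$

**Table 1.** Rates for the largest gap of any player (Definition 2). Constants are omitted, and a dagger marks omitted logarithmic factors. Our upper bounds are uncoupled, and our lower bounds allow centralized algorithms. The first row assumes $T\ge\log K$. In the second and third rows, the lower bound applies to the average over the first $T$ rounds.

| Guarantee | Earlier upper bound | Upper and lower bound here |
|---|---|---|
| One round $T$, known in advance | $\log(KT)/T$ (regularization) | $\log K/T$ |
| Every round, randomized, $\log K\le T\le K^{1/4}$ | $1$ (trivial) | $\sqrt{\log K/T}$ |
| Every round, randomized, all $T$ | $\sqrt K/T$ [CZ23] | $\min\{1/\sqrt T,\ K^{1/3}/T\}$ † |
| Every round, deterministic, of the form $AT^{-a}$ | $A=K^{a/2}$ (from [CZ23]) | $A=K^{a^2/2}$ † |

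### 1.1 Our contributions

We show that the answer to $(\star)$ is yes, and we quantify the difference.

- **The $1/\sqrt T$ barrier holds for all algorithms.** When $\log K\le T\le K^{1/4}$, every algorithm has average Nash gap $\Omega(\sqrt{\log K/T})$ over its first $T$ rounds in some game (Theorem 5). Nevertheless, gap $O(\log K/T)$ is attainable in a prescribed round (Proposition 2).
- **A faster no-regret algorithm.** We give an uncoupled no-regret algorithm whose expected gap in every round $T$ is $O(\min\{\sqrt{\log K/T},\,K^{1/3}\log^2(KT)/T\})$ (Theorem 3). The players share one random number. Both terms are optimal up to logarithms.
- **Randomness is necessary.** No deterministic algorithm combines a polynomial last-iterate rate with a subpolynomial dependence on $K$. Theorems 4 and 6 give the exact exponent. In particular, the factor $\sqrt K$ in [CZ23] is optimal for deterministic algorithms up to a logarithm.

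Our lower bounds come from a tradeoff between exploration and exploitation that arises even without noise. To learn about the game, a large group must move together into unexplored territory. A move that is tiny for each member of the group can change another player's gradient by a constant.

### 1.2 Related work

**Last-iterate rates.** The $1/\sqrt T$ rates of [GPDO20, GPD20] were extended to constrained games, without second-order smoothness, in [COZ22, GTG22]. Halpern's anchoring [Hal67] gives the rate $1/T$, which is optimal for fixed $K$ [YR21, CZ23]. Specifically, [CZ23, Theorem 2] bounds the tangent residual by $55D/(\eta T)$, where $D$ is the joint diameter and $\eta$ is a constant step size. In our normalization this gives each player gap $O(\sqrt K/T)$ and dynamic regret $O(\sqrt K\log T)$.

**Separations between notions of convergence.** The separations in [GPD20, CFG+24, CFG+25] concern particular algorithms or families. The same is true of the lower bounds for anytime gradient descent [KS24, TFZH26]. Fiegel et al. [FMK+25] prove an exploration tradeoff for uncoupled learning with bandit feedback, where the obstacle is statistical. In the other direction, [CLWZ25] converts average-iterate guarantees into last-iterate guarantees for games with linear utilities. Our results rule out a lossless conversion of computed equilibria into played ones in general smooth monotone games.

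**Techniques.** Solving a regularized game at a linear rate is standard [FP03, CWC21]. Our faster algorithm extrapolates an anchored proximal sequence. We take this idea from Zhang et al. [ZWZ+26], who bound the second differences of the Halpern sequence to accelerate higher-order methods; see also [ZCP+26].

Chains of hidden directions are a standard tool for oracle lower bounds [NY83, WS16, CDHS20]. Shift operators and gated chains appear in [PR22] and [ZWZ+26], respectively. The exponent in $K^{1/3}=(\sqrt K)^{2/3}$ also occurs for ball oracles [CJJ+20]. Our construction adds an *observer*, who pays for each direction that is discovered, and a hierarchy of teams that produces the factor $\log K$.

## 2 Preliminaries

Norms are Euclidean and $K\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $[x]_0^b=\min\{b,\max\{0,x\}\}$.

Player $k$ has a compact convex action set $\mathcal Z_k$ in a Euclidean space of any dimension. Its cost $f_k$ is defined on $\mathcal Z=\prod_k\mathcal Z_k$ and is differentiable in $z_k$. Let $F_k=\nabla_{z_k}f_k$ and $F=(F_1,\dots,F_K)$. We write $\Pi$ for the projection onto $\mathcal Z$ and $\mathcal N(z)$ for its normal cone at $z$.

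**Definition 1 (Smooth monotone games).** The class $\mathcal C_K$ consists of the $K$-player games such that, for all $k$ and all $z,z'\in\mathcal Z$,
$$\langle F(z)-F(z'),z-z'\rangle\ge0,\qquad \|F(z)-F(z')\|\le\|z-z'\|,$$
$$\operatorname{diam}\mathcal Z_k\le1,\qquad \|F_k(z)\|\le1.$$

For Lipschitz constant $\ell$, individual diameters $D$ and individual gradient bound $G$, rescaling multiplies our upper bounds by $D\max\{\ell D,G\}$.

**Definition 2 (Individual gaps).** The *first-order gap* and the *Nash gap* of player $k$ are
$$\mathrm{Gap}_k(z)=\max_{z_k'\in\mathcal Z_k}\langle F_k(z),z_k-z_k'\rangle,\qquad \mathrm{NGap}_k(z)=f_k(z)-\min_{z_k'\in\mathcal Z_k}f_k(z_k',z_{-k}).$$
Let $\mathrm{Gap}=\max_k\mathrm{Gap}_k$ and $\mathrm{NGap}=\max_k\mathrm{NGap}_k$.

A profile is an $\epsilon$-Nash equilibrium exactly when $\mathrm{NGap}\le\epsilon$. The sum $\sum_t\mathrm{NGap}_k(z^{(t)})$ is the *dynamic regret* of player $k$, and $\sum_t\mathrm{Gap}_k(z^{(t)})$ is its linearized version.

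**Proposition 1.** *In every game in $\mathcal C_K$, we have $0\le\mathrm{NGap}_k\le\mathrm{Gap}_k\le1$, and $\mathrm{Gap}$ is $2$-Lipschitz. Moreover, for $x,z\in\mathcal Z$ and $\mu\ge0$,*
$$r\in F(z)+\mu(z-x)+\mathcal N(z)\quad\Longrightarrow\quad\mathrm{Gap}(z)\le\mu+\|r\|.\tag{1}$$

The proof is in Appendix A.

**Resolvents.** For $\lambda>0$, let $R_\lambda(x)$ be the unique $z\in\mathcal Z$ with $(x-z)/\lambda\in F(z)+\mathcal N(z)$. This map is well defined and nonexpansive [FP03]. By (1), $\mathrm{Gap}(R_\lambda(x))\le1/\lambda$ for every $x\in\mathcal Z$, regardless of $K$.

**Algorithms.** An algorithm knows $K$ and the action sets. In each round $t\ge1$ it plays $z^{(t)}\in\mathcal Z$, chosen as any measurable function of a random seed and of $F(z^{(1)}),\dots,F(z^{(t-1)})$. It is *uncoupled* if player $k$ uses only $K$, the seed, $\mathcal Z_k$ and its own past gradients. It is *no-regret* if each player's rule has sublinear external regret against arbitrary convex $1$-Lipschitz losses.

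## 3 Last-iterate rates via predictable resolvents

We begin with the benchmark in which only one round matters. The following bound is a slight sharpening of the usual regularization argument.

**Proposition 2 (Known horizon).** *For every $T$ there is a deterministic uncoupled algorithm with $\mathrm{Gap}(z^{(T)})\le C\log K/T$ in every game in $\mathcal C_K$.*

The main result of this section controls all rounds. Put
$$\Phi(T)=\min\Big\{\sqrt{T\log K},\ K^{1/3}\log^2(KT)\Big\}.$$

**Theorem 3 (Guarantees in every round).** *There are uncoupled algorithms with the following guarantees, for every game in $\mathcal C_K$ and all $T\ge1$ simultaneously.*

*(a) A deterministic algorithm satisfies $\sum_{t=1}^T\mathrm{Gap}(z^{(t)})\le C\Phi(T)$.*

*(b) An algorithm with one shared random number satisfies*
$$\mathbb E\,\mathrm{Gap}(z^{(T)})\le C\Phi(T)/T.$$
*Each player's rule in this algorithm has regret $O(\sqrt{T\log K})$ against an adversary.*

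Without randomness we obtain a weaker guarantee in each round.

**Theorem 4 (Deterministic last iterates).** *For every $a\in(0,1]$ there is a deterministic uncoupled algorithm such that, for every game in $\mathcal C_K$ and all $T\ge1$,*
$$\mathrm{Gap}(z^{(T)})\le C\,K^{a^2/2}(\log K)^a\,T^{-a}.$$

### 3.1 Proof overview: predictable resolvents

Every point $R_\lambda(x)$ has gap at most $1/\lambda$. The players would therefore like to move through such points while $\lambda$ grows. The difficulty is that they must also play the intermediate profiles needed to compute each point. We show that computing a resolvent from a guess at Euclidean distance $e$ incurs cumulative gap $\tilde O(1+e)$. An uninformed guess can have $e\approx\sqrt K$.

We choose the sequence of resolvents so that each one can be guessed from the previous two. Each step increases $\lambda$ by a factor $1+\beta/2$ and pulls the center toward a fixed anchor with weight $\beta$. The guesses then have mean squared error $O(\beta^3K)$. With $\beta=K^{-1/3}$, a step costs $\tilde O(1)$ on average, and $O(K^{1/3})$ steps double $\lambda$.

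This gives the second term of $\Phi$. The first comes from alternating between computing a resolvent and playing it repeatedly. Running the resulting algorithm at a random speed turns its cumulative guarantee into a guarantee for each round. Full proofs are in Appendix B.

## 4 Lower bounds for all algorithms

By Proposition 2, a bound for a single round cannot separate playing from computing. Our lower bound concerns the sum over rounds, which limits every sequence of per-round guarantees.

**Theorem 5 (Lower bound for randomized algorithms).** *There are absolute constants $K_0$ and $c>0$ such that the following hold for all $K\ge K_0$, all $T\ge1$ and every algorithm.*

*(a) If $\log K\le T\le K^{1/4}$, then in some game in $\mathcal C_K$,*
$$\sum_{t=1}^T\mathbb E\,\mathrm{NGap}(z^{(t)})\ge c\sqrt{T\log K}.$$

*(b) For some game in $\mathcal C_K$ and some fixed player $k$,*
$$\sum_{t=1}^T\mathbb E\,\mathrm{Gap}_k(z^{(t)})\ge c\min\Big\{\sqrt T,\ \frac{K^{1/3}}{\log^{2/3}K}\Big\}.$$
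*If $T\le K^{1/4}$, the same statement holds for $\mathrm{NGap}_k$.*

*(c) In some game in $\mathcal C_K$, we have $\mathbb E\,\mathrm{Gap}(z^{(T)})\ge c\min\{1,\log K/T\}$.*

For example, suppose that $\mathbb E\,\mathrm{NGap}(z^{(t)})\le At^{-a}$ for all $t$ and all games, with $1/2<a<1$. Part (a) with $T=\lfloor K^{1/4}\rfloor$ gives $A=\Omega_a(K^{(2a-1)/8})$. Thus $1/2$ is the best last-iterate exponent compatible with a subpolynomial dependence on $K$. As in [GPD20], the hard game may depend on $T$.

A deterministic algorithm faces a further obstacle. Once it has promised a small gap, it cannot risk even one long step.

**Theorem 6 (Lower bound for deterministic algorithms).** *Let $K\ge3$. Suppose a deterministic algorithm satisfies $\mathrm{Gap}(z^{(t)})\le\varepsilon_t$ for all $t$ and all games in $\mathcal C_K$. Let $1\le t_0<T$ be integers such that $\varepsilon_t<1/16$ for $t_0<t\le T$ and $\varepsilon_T\le1/(512t_0)$. Then*
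$$\sum_{t=t_0+1}^T\varepsilon_t\ge\frac{\sqrt K}{200}.$$

Together, these results determine the price of each polynomial rate. Let $A_a^{\rm rand}(K)$ be the infimum of those $A$ for which some algorithm has $\mathbb E\,\mathrm{Gap}(z^{(t)})\le At^{-a}$ for all $t\ge1$ and all games in $\mathcal C_K$. Define $A_a^{\rm det}(K)$ in the same way for deterministic algorithms.

**Corollary 7.** *For fixed $a$ and $K\to\infty$,*
$$A_a^{\rm rand}(K)=\begin{cases}\Theta(\log^aK),&0<a\le1/2,\\ \tilde\Theta\big(K^{(2a-1)/3}\big),&1/2<a<1,\end{cases}$$
$$A_a^{\rm det}(K)=\tilde\Theta\big(K^{a^2/2}\big),\qquad 0<a\le1.$$

We briefly describe the proof of Theorem 5; Appendix C has the details. The hard game contains a crowd, whose equilibrium depends on $n$ hidden directions, and one observer. Some members of the crowd have gap $\Omega(1/n)$ until all the directions are found. To reveal the next direction, the crowd's mean action must cross an interval of length about $n^{-3/2}$ in the current direction.

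In the joint action space this interval has length about $\sqrt K/n^{3/2}$, which exceeds $1$ when $n\lesssim K^{1/3}$. As the crowd crosses it, the observer's best response follows a random curve that is unpredictable at every relevant scale. The crossing costs the observer $\Omega(1)$, whether it is made in one step or in many. The algorithm must therefore pay $\Omega(n)$ to explore or $\Omega(T/n)$ to remain ignorant. A hierarchy of $\Theta(\log K)$ crowds multiplies the number of directions by $\log K$ without reducing the gap $1/n$.

## 5 Discussion

In large smooth monotone games, three tasks have different complexities: computing an equilibrium, approaching it in expectation in every round, and approaching it deterministically. Several questions remain.

The threshold $a=1/2$ holds for both gap functions, but we prove the exponents of $K$ to be tight only for the first-order gap. They may be smaller for the Nash gap. Our hard games have dimension polynomial in $T$ and $\log K$, and their observer is sensitive to a small common move by many players. It would be interesting to know the answer for scalar actions and for graphical games of bounded degree. Finally, we do not know whether private randomness can replace the shared random number in Theorem 3(b).

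## References

[CBL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge, 2006.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[CFG+24] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631.

[CFG+25] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825.

[CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[CLWZ25] Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464.

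[COZ22] Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[CWC21] S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.

[CZ23] Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023. arXiv:2301.13120.

[DDK11] C. Daskalakis, A. Deckelbaum, A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

[FMK+25] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

[FP03] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

[GPD20] N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020. arXiv:2010.13724.

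[GPDO20] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.

[GTG22] E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.

[Hal67] B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.

[KG22] D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

[KS24] G. Kornowski, O. Shamir. Open problem: anytime convergence rate of gradient descent. *COLT*, 2024.

[NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[PR22] J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[TFZH26] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

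[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[YR21] T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

[ZCP+26] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[ZWZ+26] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.

## A Additional preliminaries

**Proof of Proposition 1.** Monotonicity makes $f_k$ convex in $z_k$. Hence $0\le\mathrm{NGap}_k\le\mathrm{Gap}_k\le\|F_k\|\le1$. For fixed $z_k'$, the function $z\mapsto\langle F_k(z),z_k-z_k'\rangle$ is an inner product of two $1$-Lipschitz maps bounded by $1$. It is therefore $2$-Lipschitz, and so is a maximum of such functions.

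For (1), write $r=F(z)+\mu(z-x)+\nu$ with $\nu\in\mathcal N(z)$. Since $\mathcal Z$ is a product, $\langle\nu_k,z_k-z_k'\rangle\ge0$ for each $k$ and $z_k'\in\mathcal Z_k$. Thus
$$\langle F_k(z),z_k-z_k'\rangle\le\langle r_k-\mu(z_k-x_k),z_k-z_k'\rangle\le\|r\|+\mu.\qquad\square$$

## B Proofs for Section 3

Each player translates its action set so that $0\in\mathcal Z_k$. Then $\|z\|\le\sqrt K$ on $\mathcal Z$, and $\operatorname{diam}\mathcal Z\le\sqrt K$. All procedures below use only projections and linear combinations with predetermined scalar coefficients, so they are uncoupled.

### B.1 Contracting the residual

Let $B(z)=F(z)+\sigma z-x_0$, where $0<\sigma\le2$ and $x_0$ is a known vector. A *state* for $B$ is a pair $(w,r)$ with $w\in\mathcal Z$ and $r\in B(w)+\mathcal N(w)$. By strong monotonicity, $w$ lies within $\|r\|/\sigma$ of the zero of $B+\mathcal N$.

If $B'$ is another operator of this form, then $(w,\,r+B'(w)-B(w))$ is a state for $B'$. This conversion needs no new feedback.

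A *step* from $(w,r)$ takes two rounds. With $\eta=1/15$, play
$$v=\Pi(w-\eta r)\qquad\text{and then}\qquad w^+=\Pi(w-\eta B(v)),$$
and set $r^+=(w-w^+)/\eta+B(w^+)-B(v)$. This is an extragradient step that extrapolates with the stored residual; see [COZ22, KG22] for related analyses.

**Lemma 8.** *The pair $(w^+,r^+)$ is a state for $B$, and*
$$\|r^+\|\le(1-\sigma/40)\|r\|,\qquad \mathrm{Gap}(v)\le\mathrm{Gap}(w)+\|r\|.$$

*Proof.* The pair is a state because $w-\eta B(v)-w^+\in\mathcal N(w^+)$. The gap bound follows from $\|v-w\|\le\eta\|r\|$ and Proposition 1.

Put $\xi=B(w^+)-B(v)$, so that $w^+-w=\eta(\xi-r^+)$. Since $B$ is $3$-Lipschitz and $w^+\in\mathcal Z$,
$$\|\xi\|\le3\|w^+-(w-\eta r)\|=\tfrac15\|\xi+r-r^+\|.$$
Hence $\|\xi\|\le\frac14\|r-r^+\|$. Strong monotonicity of $B+\mathcal N$ gives $\langle r^+-r,\xi-r^+\rangle\ge\eta\sigma\|\xi-r^+\|^2$. Doubling this inequality and expanding its left side, we obtain
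$$\|r\|^2-\|r^+\|^2-\tfrac12\|r-r^+\|^2\ \ge\ 2\eta\sigma\|\xi-r^+\|^2\ \ge\ \eta\sigma\|r^+\|^2-2\eta\sigma\|\xi\|^2.$$
Since $2\eta\sigma\|\xi\|^2\le\frac12\|r-r^+\|^2$, it follows that $(1+\sigma/15)\|r^+\|^2\le\|r\|^2$. Finally, $(1+\sigma/15)^{-1/2}\le1-\sigma/40$ for $\sigma\le2$. $\square$

### B.2 The cost of computing a resolvent

**Lemma 9.** *For $\lambda\ge1$ and $x,p\in\mathcal Z$, there is a procedure $\mathrm{Solve}(\lambda,x,p)$ with the following properties. Write $e=\|p-R_\lambda(x)\|$; the procedure does not know $e$.*

*(i) It lasts a predetermined number of rounds, between $\lambda$ and $C\lambda\log K$.*

*(ii) It returns a state $(w,r)$ for $B(z)=F(z)+(z-x)/\lambda$ with $\|r\|\le1/(\lambda\sqrt K)$. In particular, $\|w-R_\lambda(x)\|\le K^{-1/2}$ and $\mathrm{Gap}(w)\le2/\lambda$.*

*(iii) The gaps of the profiles that it plays sum to at most $C(\log K+e\log(2\lambda))$.*

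*Proof.* Let $z^\circ=R_\lambda(x)$. For $j=0,\dots,\lceil\log_2\lambda\rceil$, put $B_j(z)=B(z)+2^{-j}(z-p)$, and let $z_j$ be the zero of $B_j+\mathcal N$. Monotonicity gives $\langle p-z_j,z_j-z^\circ\rangle\ge0$, so $\|p-z_j\|\le e$. Every state for $B_j$ therefore satisfies
$$\|w-p\|\le e+2^j\|r\|.\tag{2}$$

*Initialization.* Play $p$ and then $w=\Pi(p-B(p))$. With $r=B(w)-B(p)$, this gives a state for $B_0$. Since $B$ is $2$-Lipschitz and $z^\circ=\Pi(z^\circ-B(z^\circ))$, we have $\|w-z^\circ\|\le3e$. Hence $\|r\|\le8e$.

*Stage $j$.* The stage starts from a state for $B_j$ with $\|r\|\le8\cdot2^{-j}e$ and performs $84\cdot2^j$ steps. By Lemma 8 it ends with $\|r\|\le2^{-j}e$, and then $\|w-p\|\le2e$ by (2). Converting to $B_{j+1}$ gives $\|r\|\le4\cdot2^{-j-1}e$, as the next stage requires.

*Final phase.* After the last stage, convert to $B$ instead. This gives $\|r\|\le3e/\lambda$. Perform $\lceil40\lambda\log(3K)\rceil$ steps. Then $\|r\|\le e/(\lambda K)\le1/(\lambda\sqrt K)$. This proves (i) and (ii).

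For (iii), consider any state in stage $j$. By (2), converting it to $B$ would give a residual of norm at most $17\cdot2^{-j}e$. By (1) and Lemma 8, each profile played in this stage has gap at most $1/\lambda+C2^{-j}e$. The terms involving $e$ thus sum to $O(e)$ in each stage. They also sum to $O(e)$ in the final phase, where the residual after $i$ steps is at most $(3e/\lambda)(1-1/(40\lambda))^i$. The terms $1/\lambda$ sum to $O(\log K)$ by (i), and initialization contributes at most $2$. $\square$

**Proof of Proposition 2.** Let $\lambda=T/(C\log K)$, with $C$ large enough that Solve finishes before round $T$. If $\lambda\ge1$, run $\mathrm{Solve}(\lambda,0,0)$ and then keep playing its output. If $\lambda<1$, use $\mathrm{Gap}\le1$. $\square$

### B.3 A predictable sequence of resolvents

Set $\beta=K^{-1/3}$, $q=1+\beta/2$ and $\lambda_i=q^i$. Define
$$y_{-1}=y_0=R_{1/\beta}(0),\qquad y_{i+1}=R_{\lambda_{i+1}}\big((1-\beta)y_i\big)\quad(i\ge0).$$
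We predict the increment $y_{i+1}-y_i$ by
$$p_i=q(1-\beta)(y_i-y_{i-1})+\tfrac12\beta^2y_i.\tag{3}$$
The next lemma is a version of the second-difference estimate of [ZWZ+26] for a constant anchor weight and growing $\lambda_i$.

**Lemma 10.** *For every $I\ge1$, we have $\sum_{i=0}^{I-1}\|y_{i+1}-y_i-p_i\|^2\le I/2$.*

*Proof.* Let $d_i=y_i-y_{i-1}$ and $v_i=(1-\beta)y_{i-1}-y_i$. Then $v_i/\lambda_i\in F(y_i)+\mathcal N(y_i)$ for all $i\ge0$. For $i=0$ this holds because $v_0=-\beta y_0$ and $\lambda_0=1$. Monotonicity gives $\langle v_{i+1}-qv_i,d_{i+1}\rangle\ge0$.

We have $v_{i+1}=-d_{i+1}-\beta y_i$ and $v_i=-(1-\beta)d_i-\beta y_i$. Hence $v_{i+1}-qv_i=p_i-d_{i+1}$, and so
$$\|d_{i+1}\|^2+\|d_{i+1}-p_i\|^2\le\|p_i\|^2.$$
Since $q(1-\beta)\le1-\beta/2$, we also have $\|p_i\|\le(1-\frac\beta2)\|d_i\|+\frac\beta2\cdot\beta\sqrt K$. By convexity of the square,
$$\|p_i\|^2\le\|d_i\|^2+\tfrac12\beta^3K=\|d_i\|^2+\tfrac12.$$
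Combine the last two displays and sum over $i$, using $d_0=0$. $\square$

### B.4 Proof of Theorem 3

We give one algorithm for each term of $\Phi$ and then combine them.

**First algorithm.** In epoch $j=0,1,\dots$, run $\mathrm{Solve}(2^j,0,0)$ and then play its output for $\lceil4^j\log K\rceil$ rounds. By Lemma 9(i), Lemma 9(ii) and $\mathrm{Gap}\le1$, the epoch has cumulative gap $O(2^j\log K)$.

If epoch $j\ge1$ has begun by round $T$, then $4^{j-1}\log K\le T$. The cumulative gap is therefore $O(\sqrt{T\log K})$. The same bound holds during epoch $0$, where $T=O(\log K)$.

**Second algorithm.** Let $\tilde y_{-1}=\tilde y_0$ be the point returned by $\mathrm{Solve}(1/\beta,0,0)$. For $i\ge0$, compute $\tilde p_i$ by (3) from $\tilde y_i$ and $\tilde y_{i-1}$. Let $\tilde y_{i+1}$ be the point returned by call number $i+1$, namely
$$\mathrm{Solve}\big(\lambda_{i+1},\ (1-\beta)\tilde y_i,\ \Pi(\tilde y_i+\tilde p_i)\big).$$

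Resolvents are nonexpansive, so $\|\tilde y_{i+1}-y_{i+1}\|\le(1-\beta)\|\tilde y_i-y_i\|+K^{-1/2}$. By induction, $\|\tilde y_i-y_i\|\le K^{-1/2}/\beta\le1$ for all $i$. The initial error $e_{i+1}$ of call $i+1$ is therefore at most $\|y_{i+1}-y_i-p_i\|+5$. Lemma 10 and Cauchy–Schwarz give $\sum_{i=1}^Ie_i\le6I$.

Suppose call $I\ge1$ is running in round $T$. By Lemma 9(i), $\lambda_{I-1}\le T$. Hence $I=O(K^{1/3}\log(2T))$ and $\lambda_I\le2T$. By Lemma 9(iii), calls $1,\dots,I$ have cumulative gap $O(I\log(KT))$. The initial call contributes at most its duration, which is $O(K^{1/3}\log K)$. The total is $O(K^{1/3}\log^2(KT))$.

**Part (a).** Run the first algorithm for $T_0=\lceil K^{2/3}\log^3K\rceil$ rounds, and then start the second. Up to constant factors, the first term of $\Phi(T)$ is the smaller one for $T\le T_0$, and the second is the smaller one for $T\ge T_0$. The cumulative gap is thus at most $C_1\Phi(T)$ for an absolute constant $C_1$.

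**Part (b).** Let $\hat z^{(1)},\hat z^{(2)},\dots$ be the plays of the algorithm in (a). Draw $U$ uniformly from $[1/2,1]$ and play
$$z^{(t)}=\hat z^{(\lceil Ut\rceil)}.$$
The index starts at $1$ and increases by $0$ or $1$ in each round, so all the required feedback is available. For each $s$, we have $\Pr(\lceil UT\rceil=s)\le2/T$. Therefore
$$\mathbb E\,\mathrm{Gap}(z^{(T)})\le\frac2T\sum_{s=1}^T\mathrm{Gap}(\hat z^{(s)})\le\frac{2C_1\Phi(T)}T.$$

For the regret bound we use a standard safeguard, as in [DDK11, CZ23]. Player $k$ uses its observed gradients $g_k^{(s)}$ to track
$$S_t=\sum_{s\le t}\max_{z_k'\in\mathcal Z_k}\langle g_k^{(s)},z_k^{(s)}-z_k'\rangle.$$
If $S_t>2C_1\Phi(t)$, it switches permanently to online gradient descent, which has regret $O(\sqrt T)$ [Zin03]. Each index $\lceil Ut\rceil$ occurs at most twice, so nobody switches in self-play. Against an adversary, convexity bounds the regret up to the switch by $2C_1\Phi(T)+1$. The total regret is $O(\sqrt{T\log K})$. $\square$

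### B.5 Proof of Theorem 4

Let $\mu_0=K^{-a/2}$ and $1/\mu_i=1/\mu_0+i/(100\sqrt K)$. First run $\mathrm{Solve}(1/\mu_0,0,0)$, which takes $t_0\le C\log K/\mu_0$ rounds. Then, for $i=0,1,\dots$, take one step for $F(z)+\mu_iz$ and convert the state to $F(z)+\mu_{i+1}z$.

We claim that $\|r\|\le\mu_i$ before step $i$. This holds for $i=0$ by Lemma 9(ii). Since $\mu_i-\mu_{i+1}\le\mu_i^2/(100\sqrt K)$, the next residual has norm at most
$$(1-\mu_i/40)\mu_i+(\mu_i-\mu_{i+1})\sqrt K\le\mu_i-\mu_i^2/100\le\mu_{i+1},$$
which proves the claim.

By (1) and Lemma 8, both profiles played in step $i$ have gap at most $3\mu_i$. They are played in rounds $t\le t_0+2i+2$. Since $1/\mu_0\ge ct_0/\sqrt K$, we have $\mu_i\le C\sqrt K/t$. Thus, for $t>t_0$,
$$\mathrm{Gap}(z^{(t)})\le C\min\{\mu_0,\sqrt K/t\}\le C\mu_0^{1-a}K^{a/2}t^{-a}=CK^{a^2/2}t^{-a}.$$
For $t\le t_0$, use $\mathrm{Gap}\le1\le(t_0/t)^a$. $\square$

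## C Proofs for Section 4

We construct games with individual diameters at most $2$, Lipschitz constant at most $4$, and individual gradients of norm at most $8$. Halving the action sets and replacing $f_k(z)$ by $f_k(2z)/16$ puts such a game in $\mathcal C_K$ and divides all gaps by $16$. We work before this rescaling. Players with zero cost are added as needed to bring the total to $K$.

### C.1 The hard games

Fix a horizon $T$ and positive integers $n,m,M,d$. Put
$$N=nm,\qquad b=\frac1{2\sqrt n},\qquad\delta=\frac b{8n}.$$

**The crowd.** There are $m$ levels. Level $j$ has two teams, each with $4^{m-j}M$ players. There are also $N$ *links*. Link $i$ belongs to level $\lceil i/n\rceil$, and is assigned to the first or second team of that level according to the parity of $i$. Call this team $P(i)$. Consecutive links belong to different teams.

Each member of the crowd acts in the unit ball of $(\mathbb R^d)^N$. Let $u_i$ be a unit vector supported on block $i$, with independent uniform entries $\pm1/\sqrt d$. These vectors are independent and orthonormal. Write $\bar z_P$ for the mean action of team $P$, and define
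$$s_i(z)=\langle u_i,\bar z_{P(i)}\rangle,\qquad\tau_1=b,\qquad\tau_{i+1}(z)=\big[\rho_i(s_i(z)-\delta)\big]_0^b\quad(i<N).$$
Here $\rho_i=\sqrt{|P(i)|/|P(i+1)|}$, which equals $1$ within a level and $2$ between levels.

The target of team $P$ is $\tau_P=\sum_{i:P(i)=P}\tau_iu_i$. It has norm at most $1/2$ and does not depend on the actions of $P$. A player $k\in P$ has cost and gradient
$$f_k(z)=\tfrac{|P|}2\|\bar z_P-\tau_P(z)\|^2,\qquad F_k(z)=g_P(z):=\bar z_P-\tau_P(z).$$

**The observer.** Some of our games have one more player, denoted $o$. For these games, fix an integer $J\ge1$ and put
$$h_j=J2^{-j}\quad(1\le j\le J),\qquad L=J\max\{1,4T2^{-J}\}.$$
When the observer is present, we require
$$M\ge1024\,n^3L^2,\tag{4}$$
which is equivalent to $\sqrt M\,\delta/2\ge L$. Define
$$x_i(z)=\Big[\sqrt{|P(i)|}\,\big(s_i(z)-\delta/2\big)\Big]_0^L.$$
By (4), $x_i=0$ when $s_i\le\delta/2$, and $x_i=L$ when $s_i\ge\delta$.

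Take independent uniform signs $\sigma_{ijl}$, and define random functions on $[0,L]$ by
$$\gamma_i(x)=\frac1{2J}\sum_{j=1}^Jh_j\sum_{l\ge1}\sigma_{ijl}\,\big(1-|x/h_j-l|\big)_+.$$
Only finitely many signs matter. Each scale $j$ contributes slope at most $1/J$ in absolute value. Thus $\gamma_i$ is $1$-Lipschitz, and $\gamma_i(0)=0$.

Let $H$ be the least power of two with $H\ge N$. Let $W\in\{\pm1\}^{H\times N}$ consist of $N$ columns of a Hadamard matrix. Define $\Psi:\mathbb R^N\to\mathbb C^H\cong\mathbb R^{2H}$ by
$$\Psi(v)=\frac1{2\sqrt H}\Big(\exp\big(\sqrt{-1}\,(Wv)_l\big)\Big)_{l=1}^H.$$
Then $\|\Psi(v)\|=1/2$, and $\Psi$ is $\frac12$-Lipschitz because $W^\top W=HI$. Changing one coordinate of $v$ by $\theta$ moves $\Psi(v)$ by exactly $|\sin(\theta/2)|$.

The observer acts in the unit ball of $\mathbb R^{2H}$. Its cost is $\frac12\|g_o(z)\|^2$, where
$$g_o(z)=z_o-\Psi\big(\gamma_1(x_1(z)),\dots,\gamma_N(x_N(z))\big)$$
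is also its gradient. The crowd and the observer together have at most $4^mM$ players.

**Lemma 11.** *With or without the observer, $F$ is monotone and $2$-Lipschitz, and $\|F_k\|\le3/2$ for all $k$.*

*Proof.* The gradient bound is immediate. Define $X=Qz$ by $X_P=\sqrt{|P|}\,\bar z_P$ and $X_o=z_o$. The matrix $Q$ has orthonormal rows, and
$$F(z)=Q^\top\big(X-\mathcal T(X)\big),\qquad\mathcal T_P=\sqrt{|P|}\,\tau_P,\qquad\mathcal T_o=\Psi\big(\gamma_1(x_1),\dots,\gamma_N(x_N)\big).$$
It suffices to show that $\mathcal T$ is nonexpansive.

The numbers $\xi_i=\sqrt{|P(i)|}\,s_i$ are coordinates of $X$ along orthonormal directions. Both $\sqrt{|P(i+1)|}\,\tau_{i+1}$ and $\gamma_i(x_i)$ are $1$-Lipschitz functions of $\xi_i$. The first is constant on $\{s_i\le\delta\}$, and the second is constant on $\{s_i\ge\delta\}$. The pair is therefore a $1$-Lipschitz map of $\xi_i$ into $\mathbb R^2$. For $i=N$, or when there is no observer, omit the missing component. Summing the squared changes over $i$, and using that $\Psi$ is nonexpansive, proves the claim. $\square$

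The next lemma turns large gradients into large gaps.

**Lemma 12.** *For every team $P$,*
$$\frac1{|P|}\sum_{k\in P}\mathrm{Gap}_k\ge\frac{\|g_P\|}2,\qquad\text{and}\qquad\mathrm{NGap}_k\ge\mathrm{Gap}_k-\frac2M\quad(k\in P).$$
*For the observer, $\mathrm{Gap}_o\ge\|g_o\|/2$ and $\mathrm{NGap}_o=\|g_o\|^2/2$.*

*Proof.* For $k\in P$, we have $\mathrm{Gap}_k=\langle g_P,z_k\rangle+\|g_P\|$. The average over $P$ equals $\|g_P\|^2+\langle g_P,\tau_P\rangle+\|g_P\|$, which is at least $\|g_P\|/2$. The same calculation applies to the observer.

The cost $f_k$ is quadratic in $z_k$ with Hessian $I/|P|$. Moving to a minimizer of its linearization therefore gains at least $\mathrm{Gap}_k-4/(2|P|)$. Finally, the observer can reduce its cost to zero. $\square$

**Lemma 13.** *If $\|g_P(z)\|\le1/(8n)$ for every team $P$, then $s_i(z)\ge b/2+\delta$ for every link $i$.*

*Proof.* Let $e_i=s_i-\tau_i=\langle u_i,g_{P(i)}\rangle$. Summing over the $n$ links of one level, Cauchy–Schwarz gives
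$$\sum_i|e_i|\le\frac{\sqrt{2n}}{8n}\le\frac{3b}8.$$
Suppose the first link of the level has $\tau_i=b$. Within the level, $\tau_{i+1}\ge\min\{b,s_i-\delta\}$. By induction, every link of the level satisfies
$$s_i\ge b-(n-1)\delta-3b/8=b/2+\delta.$$
Since $\rho_i=2$ between levels, the first link of the next level again has target $b$. The claim follows from $\tau_1=b$. $\square$

### C.2 Discovering a link costs the observer

Choose $d$ so large that
$$TN\exp(-d\delta^2/8)\le10^{-4}/T.\tag{5}$$
It suffices to take $d=O(n^3\log(2TN))$. Probabilities below are over both the game and the algorithm's seed. Let $\mathcal E$ be the event that $s_N(z^{(t)})\le\delta$ for all $t\le T$.

**Lemma 14.** *For every algorithm, the following hold.*

*(i) With or without the observer, with probability at least $1/2$ we have $s_i(z^{(t)})\le\delta/2$ for all $t\le T$ and all $i>t$.*

*(ii) Suppose that the observer is present and $\Pr(\mathcal E)<1/4$. Then $\sum_{t\le T}\mathbb E\,\mathrm{Gap}_o(z^{(t)})\ge cN$. If $J=1$, the same bound holds for $\mathrm{NGap}_o$.*

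*Proof.* We analyze an idealized run that reveals the random variables of the game only as they are needed.

**The idealized run.** Maintain a *frontier* $i_t\in\{1,\dots,N+1\}$ and a *record* $\bar x_t$. Initially $i_0=1$ and $\bar x_0=0$, and the seed and $u_1$ are revealed.

In round $t$, write $i=i_{t-1}$. The algorithm plays $z^{(t)}$ and receives $F(z^{(t)})$, computed with $s_{i'}$ replaced by $0$ for every $i'>i$. Denote the observer's component of this answer by $\hat g_t$. If $i=N+1$, everything has already been revealed and the frontier stays fixed. Otherwise we update as follows.

- If $s_i(z^{(t)})>\delta$, link $i$ is *completed*. Reveal all signs of $\gamma_i$, and reveal $u_{i+1}$ if $i<N$. Set $i_t=i+1$ and $\bar x_t=0$.
- If $s_i(z^{(t)})\le\delta$, set $i_t=i$ and $\bar x_t=\max\{\bar x_{t-1},x_i(z^{(t)})\}$. Reveal the signs of $\gamma_i$ whose tent functions are positive somewhere in $[0,\bar x_t]$.

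When there is no observer, omit the records and the signs.

Let $\mathcal F_t$ be the information revealed by the end of round $t$. The answer in round $t$ is $\mathcal F_t$-measurable, because $u_{i+1}$ has a nonzero coefficient in it only if link $i$ is completed. Hence $z^{(t)}$ is $\mathcal F_{t-1}$-measurable, and so is the choice of variables to reveal in round $t$. Conditionally on $\mathcal F_{t-1}$, the unrevealed variables are therefore independent and have their original distributions.

**Comparison with the real run.** For $i'>i_{t-1}$, the vector $u_{i'}$ is unrevealed. Hoeffding's inequality gives
$$\Pr\big(s_{i'}(z^{(t)})>\delta/2\mid\mathcal F_{t-1}\big)\le\exp(-d\delta^2/8).$$
Call the run *good* if this event occurs for no $t\le T$ and no $i'>i_{t-1}$. By (5), the run is good with probability at least $1-10^{-4}/T$.

Replacing a value $s_{i'}\le\delta/2$ by $0$ changes neither $x_{i'}$ nor $\tau_{i'+1}$. A good run thus coincides with the real run. Since $i_{t-1}\le t$, this proves (i).

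In a good run with $i_T\le N$, the event $\mathcal E$ holds. Under the hypothesis of (ii), the idealized run must therefore complete all $N$ links with probability at least $1/2$.

**The cost of one round.** Let $i=i_{t-1}$, $x=x_i(z^{(t)})$ and $\Delta_t=(x-\bar x_{t-1})_+$. If $i=N+1$, set $\Delta_t=0$. Let $w_t$ be the largest $h_j$ with $2h_j\le\Delta_t$, or $0$ if there is none. These quantities are $\mathcal F_{t-1}$-measurable. We claim that
$$\Pr\Big(\|\hat g_t\|\ge\frac{w_t}{10J}\ \Big|\ \mathcal F_{t-1}\Big)\ge\frac12.\tag{6}$$

Suppose $w_t=h_j>0$, and let $l$ be an integer nearest to $x/h_j$. The tent with indices $(j,l)$ has value at least $1/2$ at $x$. Its support begins at
$$(l-1)h_j\ge x-\tfrac32h_j>\bar x_{t-1}.$$
Thus $l\ge1$, and $\sigma_{ijl}$ is unrevealed.

Condition on all other variables. Flipping this sign leaves $z^{(t)}$ unchanged and changes $\gamma_i(x)$ by an amount between $h_j/(2J)$ and $h_j/J\le1/2$. The two possible targets of the observer are therefore at distance at least $\sin(h_j/(4J))\ge h_j/(5J)$. One of them is at distance at least $h_j/(10J)$ from $z_o^{(t)}$. This proves (6).

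**The cost of one link.** Consider the rounds in which a given completed link is the frontier. Their increments $\Delta_t$ sum to $L$. Rounds with $\Delta_t<2h_J$ contribute at most $2Th_J\le L/2$ to this sum. Every other round has $w_t\ge\min\{h_1,\Delta_t/4\}$. Hence, over the rounds of this link,
$$\sum_tw_t\ge\min\{J/2,\,L/8\}\ge J/8.$$
By (6),
$$\sum_{t\le T}\mathbb E\|\hat g_t\|\ge\frac1{20J}\,\mathbb E\sum_{t\le T}w_t\ge\frac N{320}.$$
If $J=1$, each completed link has a round with $w_t=1/2$. In this case (6) also gives $\sum_t\mathbb E\|\hat g_t\|^2\ge N/1600$.

Since $\|\hat g_t\|\le3/2$, passing to the real run reduces either sum by at most $\frac94\cdot10^{-4}$. Lemma 12 now proves (ii). $\square$

### C.3 Proof of Theorem 5

First consider games with the observer. On $\mathcal E$, Lemma 13 shows that in each round some team has $\|g_P\|>1/(8n)$. By Lemma 12 and (4), the average Nash gap in that team is at least $1/(16n)-2/M\ge1/(32n)$. Consequently, if $\Pr(\mathcal E)\ge1/4$, then
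$$\sum_{t\le T}\mathbb E\,\mathrm{NGap}(z^{(t)})\ge\frac T{128n}.\tag{7}$$
If in addition $m=1$, we can average over the two teams, which have equal size. This gives a fixed player $k$ with
$$\sum_{t\le T}\mathbb E\,\mathrm{NGap}_k(z^{(t)})\ge\frac T{256n}.\tag{8}$$
If instead $\Pr(\mathcal E)<1/4$, Lemma 14(ii) applies. In either case, a bound in expectation over the random game holds for at least one realization of the game. It remains to choose the parameters.

**(a)** Take $J=1$, so that $L=2T$, and set
$$m=\big\lfloor\tfrac1{16}\log_4K\big\rfloor,\qquad n=\big\lceil\sqrt{T/m}\,\big\rceil,\qquad M=1024\,n^3L^2.$$
For $K\ge K_0$, the number of players is at most
$$4^mM\le CK^{1/16}T^{7/2}\le CK^{15/16}\le K.$$
By (7) and Lemma 14(ii), the expected cumulative Nash gap is at least $c\min\{T/n,nm\}$. Since $T\ge m$, this is at least $c\sqrt{T\log K}$.

**(b)** We may assume $T\le K$, since for larger $T$ it suffices to count the first $K$ rounds. Take $m=1$ and $J=\lceil\log_2(4T)\rceil$, so that $L=J=O(\log K)$. Set
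$$n=\Big\lfloor\min\big\{\sqrt T,\ c_1K^{1/3}/\log^{2/3}K\big\}\Big\rfloor,\qquad M=1024\,n^3L^2.$$
For a small absolute constant $c_1$ and $K\ge K_0$, we have $n\ge1$ and $4M\le K$. By (8) and Lemma 14(ii), some fixed player has expected cumulative first-order gap at least $c\min\{T/n,n\}=cn$.

For the Nash gap with $T\le K^{1/4}$, take instead $m=J=1$, $n=\lceil\sqrt T\rceil$ and $M=1024\,n^3L^2$. The count of players in (a) still applies, and the same argument gives $c\sqrt T$.

**(c)** Omit the observer, and take $M=1$, $m=\lfloor\log_4K\rfloor$ and $n=\lfloor T/m\rfloor+1$. Then $N>T$. By Lemma 14(i), $s_N(z^{(T)})\le\delta/2$ with probability at least $1/2$. On this event, Lemmas 12 and 13 give
$$\mathrm{Gap}(z^{(T)})\ge\frac1{16n}\ge c\min\{1,\log K/T\}.\qquad\square$$

### C.4 Proof of Theorem 6

Use the game without the observer, with $m=1$, $n=2t_0$ and $M=\lfloor(K-1)/2\rfloor\ge K/4$. Add a player with zero cost whose action $y$ lies in the unit ball of $\mathbb R^{T+1}$. Fix vectors $u_i$ for which the conclusion of Lemma 14(i) holds, and consider the algorithm's run in this game. Before rescaling, its guarantee reads $\mathrm{Gap}(z^{(t)})\le16\varepsilon_t$.

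**The crowd must travel far.** The linear functional
$$\varphi(z)=\sqrt{M/t_0}\,\sum_{i=t_0+1}^{2t_0}s_i(z)$$
has norm $1$. In rounds $t\le t_0$, each $s_i$ in this sum is at most $\delta/2$. In round $T$ the gap is at most $1/(16n)$, so Lemmas 12 and 13 show that each $s_i$ is at least $b/2+\delta$.

For $t>t_0$, put $\varphi_t^*=\max_{s<t}\varphi(z^{(s)})$ and $\Delta_t=(\varphi(z^{(t)})-\varphi_t^*)_+$. Then
$$\sum_{t=t_0+1}^T\Delta_t\ge\sqrt{Mt_0}\cdot\frac b2=\frac{\sqrt M}{4\sqrt2}\ge\frac{\sqrt K}{8\sqrt2}.\tag{9}$$

**Each step must be short.** Choose a unit vector $v$ orthogonal to $y^{(1)},\dots,y^{(T)}$, and let $\chi(x)=\int_0^x[s]_0^1\,ds$. Fix $t\in(t_0,T]$. Form a second game by adding
$$\chi\big(\varphi(z)+\langle v,y\rangle-\varphi_t^*\big)$$
to every player's cost. This function is convex and has a $2$-Lipschitz gradient. The second game is therefore monotone and $4$-Lipschitz, with individual gradients of norm at most $5/2$.

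The two games have the same action sets and give the same feedback at $z^{(1)},\dots,z^{(t-1)}$. The algorithm therefore plays $z^{(t)}$ in round $t$ of the second game as well. There the added player has gradient $\min\{1,\Delta_t\}\,v$. Since $\langle v,y^{(t)}\rangle=0$, its gap is $\min\{1,\Delta_t\}$.

The guarantee also applies to the second game, and $16\varepsilon_t<1$. Hence $\Delta_t\le16\varepsilon_t$. Summing over $t$ and using (9) gives
$$\sum_{t=t_0+1}^T\varepsilon_t\ge\frac{\sqrt K}{128\sqrt2}\ge\frac{\sqrt K}{200}.\qquad\square$$

### C.5 Proof of Corollary 7

**Randomized algorithms, $a\le1/2$.** The upper bound follows from Theorem 3(b) and the inequality $\min\{1,\sqrt{\log K/t}\}\le(\log K/t)^a$. The lower bound is Theorem 5(c) with $T=\lceil\log K\rceil$.

**Randomized algorithms, $1/2<a<1$.** Use the first term of $\Phi(t)$ for $t\le K^{2/3}$ and the second term for larger $t$. This gives
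$$\sup_{t\ge1}t^{a-1}\Phi(t)=O_a\big(K^{(2a-1)/3}\log^2K\big),$$
which proves the upper bound. Conversely, Theorem 5(b) with $T=\lceil K^{2/3}\rceil$ gives $AT^{1-a}/(1-a)\ge cK^{1/3}/\log^{2/3}K$. Hence $A=\tilde\Omega(K^{(2a-1)/3})$.

**Deterministic algorithms.** The upper bound is Theorem 4. For the lower bound we may assume $A\ge1$. Apply Theorem 6 with
$$\varepsilon_t=At^{-a},\qquad t_0=\lceil(16A)^{1/a}\rceil,\qquad T=\lceil(512At_0)^{1/a}\rceil=O_a\big(A^{(1+a)/a^2}\big).$$
If $a<1$, we obtain
$$\frac{\sqrt K}{200}\le\frac{AT^{1-a}}{1-a}=O_a\big(A^{1/a^2}\big),$$
so $A=\Omega_a(K^{a^2/2})$. If $a=1$, we obtain $\sqrt K/200\le A\log(T/t_0)\le A\log(513A)$, so $A=\Omega(\sqrt K/\log K)$. $\square$
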